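# An Exact Graphical Criterion for Causal Effects in Linear Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a necessary and sufficient graphical condition for the effect of an intervention to be identifiable in a linear time series with hidden components. It allows feedback, infinite autoregressive order and sequential, adaptive interventions, and it comes with a construction of the effect. For a single intervention it yields, in polynomial time, the first horizon at which identification fails. The components may have any dimension. If they are known to be univariate the condition remains sufficient, but deciding non-identifiability becomes hard for the existential theory of the reals.

## 1 INTRODUCTION

Causality in the sense of Granger (1969) concerns prediction. When some processes are hidden, one series can help to predict another without affecting it. Eichler and Didelez (2007) showed that a mixed graph of Granger-causal relations can nevertheless certify that the observable series determine the effect of an intervention. Their back-door and front-door criteria (Theorems 4.11 and 4.13 there) are stated as sufficient conditions, as are their later criteria for sequential interventions (Eichler and Didelez, 2010).

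Here we replace these criteria, for linear models, by one that is necessary and sufficient. The only obstacle to identification turns out to be a configuration that we call a confounded tree. The criterion covers both earlier ones, succeeds on graphs where both fail, and treats each horizon separately. It also applies to any sequence of interventions, so it settles the linear case of the question with which the 2007 paper closes.

The closest earlier result is that of Drton et al. (2011), who characterise the finite acyclic linear models in which *all* parameters are identifiable. Their obstruction is the C-tree of Shpitser and Pearl (2006), and our trees are a time series version of it. We ask instead about specified effects in a stationary system with an infinite past, whose other parameters may be unidentifiable. For time series, Assaad (2024) gives sufficient front-door conditions, and Reiter et al. (2024) study identifiability for generic linear parameters. Jahn et al. (2025) decide nonparametric identifiability when the lags are known and bounded and the mechanisms may vary over time. Our criterion identifies effects that the nonparametric do-calculus cannot (Remark 4.9).

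Section 2 fixes the model and the interventions. Section 3 shows how to compute an effect from suitable filters of the observed series. Section 4 contains the main result, Theorem 4.5, and the hardness result for univariate components.

## 2 PRELIMINARIES

Let $G$ be a mixed graph on a set $V$ of $n$ nodes, with directed edges $u\to w$ and undirected edges $u$ --- $w$. Directed cycles are allowed. The nodes in $O\subseteq V$ are *observed* and the others are *hidden*.

**Definition 2.1 (Linear model)** A linear model on $G$ assigns to each node $u$ a process $X_u$ of some finite dimension, such that
$$X(t)=\sum_{j\ge1}\Phi(j)X(t-j)+\varepsilon(t)=\sum_{h\ge0}\Psi(h)\varepsilon(t-h)\tag{1}$$
and the following hold.

(i) The $\varepsilon(t)$ are independent and identically distributed, with mean zero and positive definite covariance matrix $\Sigma$.

(ii) With $\Phi(z)=\sum_j\Phi(j)z^j$, both $I-\Phi(z)$ and its inverse $\Psi(z)=\sum_h\Psi(h)z^h$ are bounded and analytic in the open unit disc.

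(iii) For $u\ne w$, the block $\Phi_{wu}$ vanishes unless $u\to w$, and $\Sigma_{uw}$ vanishes unless $u$ --- $w$.

Every process may depend on its own past, and normality is not required. A quantity is *identifiable* if it agrees in any two linear models on $G$ with the same law of $X_O$. As with the back-door criterion, no exceptional parameter values are excluded.

### 2.1 INTERVENTIONS

A *point* is a pair $p=(u,t)\in V\times\mathbb Z$. It is observed or hidden according as $u$ is, and we write $X(p)=X_u(t)$. A *route* is a finite sequence of points with strictly increasing times in which each step stays at its node or follows a directed edge. A single point counts as a route.

Fix disjoint sets $A$ and $B$ of observed points, with the times in $A$ bounded below. We intervene at $A$. The set $B$ holds the outcomes and any covariates used to choose the interventions. Both sets may be infinite.

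**Definition 2.2 (Strategies)** A strategy $\sigma$ sets the value at each $p\in A$ to a given measurable function of the earlier values at $A\cup B$ and of an external randomisation. The randomisation has a known law and is independent of $\varepsilon$. At all other points the autoregressive equations and the innovations are retained. The resulting process is denoted by $X^\sigma$. The strategy is *atomic* if the assigned values are constants.

This includes the atomic, conditional and random regimes of Eichler and Didelez (2007).

### 2.2 CAUSAL EFFECT

The difference $\Delta=X^\sigma-X$ vanishes before the first intervention, and $c(t)=\Delta(t)-\sum_j\Phi(j)\Delta(t-j)$ vanishes at all points outside $A$. Hence
$$\Delta(t)=\sum_{h\ge0}\Psi(h)c(t-h),\tag{2}$$
where the sum is finite. For $A=\{(a,t)\}$ it follows that the average causal effect (ACE) of setting $X_a(t)=x$ is
$$\mathbb E X_b^\sigma(t+h)=\Psi_{ba}(h)\,x .$$

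## 3 IDENTIFICATION OF ACE

A *filter* is a row vector $f(z)=\sum_{j\ge0}f(j)z^j$ with real, square summable coefficients and blocks $f_u$, $u\in V$, such that $f_u=0$ for hidden $u$. Its *loadings* are $\hat f=f\Psi$, so that
$$fX(t):=\sum_jf(j)X(t-j)=\sum_j\hat f(j)\varepsilon(t-j).$$
The inner product
$$\langle f,g\rangle=\operatorname{Cov}\big(fX(0),gX(0)\big)=\sum_j\hat f(j)\,\Sigma\,\hat g(j)'$$
is determined by the autocovariances of $X_O$. By Definition 2.1 its norm is equivalent to the $\ell^2$ norm. The filters thus form a Hilbert space, on which multiplication by $z$ is an isometry. From $\hat f=f+\hat f\Phi$ we have
$$\hat f_u(j)=f_u(j)+\sum_{i<j}\sum_w\hat f_w(i)\Phi_{wu}(j-i),\tag{3}$$
where $w$ runs over $u$ and its children.

**Definition 3.1 (Residual filters, relevant points)** A *residual filter* for $v\in O$ is a matrix $F_v(z)$ whose rows are filters and which satisfies $F_v(0)X(t)=X_v(t)$. An observed point is *relevant* if some route from it to $B$ contains no point of $A$. The set of relevant points is denoted by $R$.

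Note that $B\subseteq R$ and $R\cap A=\emptyset$.

**Theorem 3.2 (Computation of the effect)** *Let $F_v$, $v\in O$, be residual filters. Suppose that whenever $(v,s)\in R$ and $\hat F_{vw}(i)\neq0$, some route from $(w,s-i)$ to $(v,s)$ contains no point of $A$. Then for $(v,s)\in R$,*
$$\Delta_v(s)=-\sum_{j\ge1}\sum_{u\in O}F_{vu}(j)\Delta_u(s-j),\tag{4}$$
*and only points of $A\cup R$ have nonzero coefficients. If the $F_v$ are determined by the law of $X_O$, then the joint law of $X^\sigma$ on $A\cup B$ is identifiable for every strategy.*

**Proof:** By (2), $\sum_jF_v(j)\Delta(s-j)=\sum_i\hat F_v(i)c(s-i)$. This is zero because $c$ vanishes outside $A$, which gives (4).

Suppose that $F_{vu}(j)\ne0$. As $F_v=\hat F_v(I-\Phi)$, the point $(u,s-j)$ equals, or lies one step before, a point $(w,s-i)$ with $\hat F_{vw}(i)\ne0$. It therefore belongs to $A\cup R$.

Now proceed forwards from the first intervention time, using the strategy on $A$ and (4) on $R$. This expresses $X^\sigma$ on $A\cup R$ as a function of $X_O$ and the randomisation. The function depends only on $\sigma$ and the $F_v$. ∎

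Call a node *shielded* if it and all its parents are observed, and *exposed* otherwise.

**Example 3.3** If $v$ is shielded, block row $v$ of $I-\Phi$ is a residual filter with $F_vX(t)=\varepsilon_v(t)$. It is obtained by regressing $X_v(t)$ on the observed past. So this filter is identifiable, and $\varepsilon_v$ can be computed from $X_O$. Its only loading is at $v$ with lag zero, so it satisfies the hypothesis of Theorem 3.2.

## 4 GRAPHICAL CRITERIA

It remains to find residual filters for the exposed nodes, and to show that no method can succeed where these filters fail.

### 4.1 GRAPH NOTATION

A *confounding edge* is an undirected edge, or a directed edge whose tail is hidden.

**Definition 4.1 (Confounded tree)** Let $v$ be observed and exposed. A confounded tree with root $v$ is a set $T\subseteq V$ containing $v$, together with depths $\tau:T\to\{0,1,\dots\}$ with $\tau(v)=0$, such that

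(i) each $u\in T\setminus\{v\}$ has a child in $T$ of smaller depth;

(ii) each $u\in T$ is joined to an exposed node by an undirected path, possibly of length zero, whose nodes lie in $T$ and have depth at most $\tau(u)$;

(iii) $T$ is connected by the confounding edges between its nodes, ignoring directions.

Let $\tau_v(u)$ be the least depth of $u$ in a confounded tree with root $v$, and $\tau_v(u)=\infty$ if no such tree contains $u$. In particular $\tau_v\equiv\infty$ if $v$ is shielded.

These depths can be found by pruning, in the spirit of the alternation between ancestral sets and confounded components in Tian and Pearl (2002). Let $v$ be observed and exposed, and start with $W=V$. One *round* consists of two steps.

1. Put $P_0=W_0=\{v\}$. For $j\ge1$, let $P_j$ consist of $W_{j-1}$ and its parents in $W$. Let $W_j$ consist of the nodes of $P_j$ that are joined to an exposed node by an undirected path in $P_j$, possibly of length zero.
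2. Put $U=\bigcup_jW_j$, and let $W'$ be the component of $v$ in $U$ under confounding edges.

If $W'\ne W$, repeat with $W'$ in place of $W$. There are at most $n$ rounds.

**Lemma 4.2** *In each round the $W_j$ increase and equal $U$ for $j\ge n-1$, and each of $W$, $U$, $W'$ contains the hidden parents of its members. In the last round $\tau_v(u)=\min\{j:u\in W_j\}$, with $\min\emptyset=\infty$, and $(W,\tau_v)$ is a confounded tree.*

**Proof:** Every node of $W_{j-1}$ is joined to an exposed node by an undirected path within $W_{j-1}$, so $W_{j-1}\subseteq W_j$. Once two consecutive sets agree, the sequence is constant. If $W$ contains the hidden parents of its members, then a hidden parent of a node of $W_j$ lies in $P_{j+1}$. Being exposed, it lies in $W_{j+1}$. So $U$ has the same property, and hence so does $W'$.

Let $(T,\tau)$ be a confounded tree with root $v$ and $T\subseteq W$. We show by induction that $\{\tau\le j\}\subseteq W_j$. Condition (i) puts this set in $P_j$, and (ii) then puts it in $W_j$. By (iii), $T\subseteq W'$. So the inclusions hold in every round, and $\tau(u)\ge\min\{j:u\in W_j\}$.

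In the last round $W=U=W'$, and the depths $\min\{j:u\in W_j\}$ satisfy (i)–(iii) on $W$ by construction. ∎

### 4.2 CONSTRUCTION OF THE FILTERS

Loadings cannot be observed. The next lemma shows that each pruning step nevertheless corresponds to an operation on filters that can be carried out from the observed autocovariances.

**Lemma 4.3** *Let $v$ be observed and exposed. The closed space of filters*
$$M_v=\{f:\hat f_u(j)=0\text{ whenever }j<\tau_v(u)\}$$
*is determined by $G$ and the autocovariances of $X_O$. It contains the rows of a residual filter for $v$.*

**Proof:** For $S\subseteq V$, let $N(S)$ be the closed space of filters whose loadings vanish outside $S$. A filter $f$ lies in $N(S)$ if and only if $zf$ does. The space $N(V)$ consists of all filters and so is known. We show that in any round, knowledge of $N(W)$ gives
$$M=\{f\in N(W):\hat f_u(j)=0\text{ whenever }u\notin W_j\}$$
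and also $N(W')$. This proves the first assertion, since $M=M_v$ in the last round.

*From $N(W)$ to $M$.* We claim that $f\in N(W)$ lies in $M$ if and only if, for all $j\ge0$,
$$f_u(j)=0\quad(u\in W\setminus P_j),\qquad \operatorname{Cov}\big(fX(0),\varepsilon_u(-j)\big)=0\quad(u\in P_j\setminus W_j).\tag{5}$$
The nodes of $P_j\setminus W_j$ are shielded, so by Example 3.3 these conditions involve only observed quantities.

Suppose that $\hat f(i)$ is supported on $W_i$ for all $i<j$. If $u\in W\setminus P_j$, then neither $u$ nor any child of $u$ lies in these sets, and (3) gives $\hat f_u(j)=f_u(j)$. So the first condition in (5) says that $\hat f(j)$ is supported on $P_j$. Assume this, and put $J=P_j\setminus W_j$. No undirected edge joins $J$ to $W_j$, whence
$$\operatorname{Cov}\big(fX(0),\varepsilon_J(-j)\big)=\hat f_J(j)\Sigma_{JJ}.$$
As $\Sigma_{JJ}$ is invertible, the second condition says that $\hat f_J(j)=0$. The claim follows by induction on $j$.

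*From $M$ to $N(U)$.* Since $W_j=U$ for $j\ge n$, we have $N(U)=\{f:z^nf\in M\}$.

*From $N(U)$ to $N(W')$.* Put $W''=U\setminus W'$. For $f\in N(U)$, let $y$ be $\hat f$ with all blocks outside $W'$ set to zero, and let $f_1=y(I-\Phi)$.

For hidden $l$, block $l$ of $f_1$ involves only the blocks of $y$ at $l$ and its children. If none of these nodes is in $W'$, the block is zero. Otherwise $l\in W'$, and all its children in $U$ are in $W'$, so the block equals $f_l=0$. Thus $f_1$ is a filter in $N(W')$, and $f-f_1\in N(W'')$. Since $\Sigma_{W'W''}=0$, we obtain an orthogonal decomposition
$$N(U)=N(W')\oplus N(W'').$$

To recover the first summand, let $D(S)$ be the orthogonal complement of $zN(S)$ in $N(S)$. Then $D(U)=D(W')\oplus D(W'')$. For $f\in D(S)$ the vector $f(0)=\hat f(0)$ is supported on $S$. If it is zero, then $f\in zN(S)$ and so $f=0$. Consequently
$$D(W')=\{f\in D(U):f_u(0)=0\text{ for all }u\in W''\},$$
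which is known. As $\bigcap_kz^kN(W')=\{0\}$, the Wold decomposition gives $N(W')=\bigoplus_{k\ge0}z^kD(W')$.

*Existence of a residual filter.* Take block row $v$ of the adjugate of $\Psi_{OO}(z)$, extended by zero on the hidden nodes. It is bounded and analytic, and it is a residual filter because $\Psi_{OO}(0)=I$. Its loadings vanish at all observed nodes other than $v$.

Consider the last round, and suppose that the loadings at each lag $i<j$ are supported on $W_i$. By (3), a hidden node with nonzero loading at lag $j$ lies in $W_{j-1}$ or is a parent of a node there. As in Lemma 4.2, it lies in $W_j$. By induction the rows belong to $M_v$. ∎

For definiteness, let $F_v$ be the residual filter whose rows lie in $M_v$ and have least norm. It is determined by the observed autocovariances.

### 4.3 TREE CRITERION

Call an observed point $(v,s)$ *confounded with $A$* if
$$s-t\ge\max\{1,\tau_v(a)\}\quad\text{for some }(a,t)\in A .$$
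The next lemma shows that one relevant point of this kind destroys identifiability. The use of a graph Laplacian and of ratios as edge coefficients in its proof follows Drton et al. (2011, Section 4).

**Lemma 4.4** *If a relevant point is confounded with $A$, there are two Gaussian autoregressions of finite order on $G$ that have the same law of $X_O$, but different means at some point of $B$ under some atomic strategy.*

**Proof:** Shift time so that the point is $r=(v,0)$. Choose $N\ge n$ so large that the finite set
$$Q=\{(u,-j):\tau_v(u)\le j\le N\}$$
meets $A$, and let $\alpha$ be a latest point of $Q\cap A$. Then $\alpha\ne r$.

Let $(T,\tau_v)$ be the tree of Lemma 4.2. For each $u\in T\setminus\{v\}$ fix a child $u^+$ of smaller depth, and put $v^+=v$. The *successor* of $(u,-j)\in Q\setminus\{r\}$ is $(u^+,-j+1)$. Successors form a route to $r$ within $Q$. Let $o(p)$ be the first observed point on the route starting at $p$, so that $o(p)=p$ for observed $p$. Let $Q_O$ be the set of observed points of $Q$.

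*A connected graph on $Q_O$.* Say that distinct $p,q\in Q_O$ are *linked* if

(a) routes with hidden interiors lead from a common hidden point to $p$ and to $q$, or

(b) $p=o(u,-j)$ and $q=o(w,-j)$ for points $(u,-j),(w,-j)\in Q$ with $u$ --- $w$.

If $u\in T$ is exposed, the points $o(u,-j)$ all lie on one observed node that has a hidden parent. They are linked by (a), through that parent at time $-N-1$. By Definition 4.1(ii) and links (b), it follows that for every $u\in T$ the points $o(u,-j)$ lie in a single component of the link graph.

The two ends of a confounding edge in $T$ give the same component. For an undirected edge this follows from (b) with $j=N$. For $l\to w$ with $l$ hidden it follows from (a), using the point $(l,-N-1)$. By Definition 4.1(iii), the link graph is connected.

*Two finite systems.* We place scalar variables at points, possibly several at one point. Each receives its own independent standard normal noise. A *wire* along a route consists of a new variable at each interior point, equal to its input from the preceding variable plus its own noise.

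Place a variable $Y_p$ at each $p\in Q_O$. For $p\ne r$, let $p^*$ be the next observed point on its route to $r$. Feed $\lambda_pY_p$ through a wire into $Y_{p^*}$, with $\lambda_p$ to be chosen.

For each linked pair $p,q$, take a new independent standard normal $\zeta$, and deliver $\zeta$ to $Y_p$ and $-\zeta$ to $Y_q$ as follows. In case (a), place $\zeta$ at the hidden point and use two wires. In case (b), add $\zeta$ to the innovation of a variable at $(u,-j)$ and subtract it from that of a variable at $(w,-j)$. At an observed point this variable is $Y_p$ or $Y_q$ itself. At a hidden point it is a new variable, wired to $Y_p$ or $Y_q$.

We obtain
$$Y_q=\sum_{p:\,p^*=q}\lambda_pY_p+\eta_q .$$
The covariance matrix $\Omega$ of $\eta$ does not depend on $\lambda$. It is the Laplacian of the link graph plus a positive diagonal matrix. So $\Omega$ is positive definite and irreducible with nonpositive off-diagonal entries, and hence all entries of $\Omega^{-1}$ are positive.

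Let $y$ be column $r$ of $\Omega^{-1}$, scaled so that $y_r=1$, and put $\lambda_p=y_p/y_{p^*}$. Then $Y_r=\sum_py_p\eta_p$, and $\operatorname{Cov}(Y_r,\eta_q)=(\Omega y)_q=0$ for $q\ne r$. The variables $Y_q$, $q\neq r$, are functions of these $\eta_q$, so $Y_r$ is independent of them.

The second system is the same, except that $Y_r$ is replaced by independent normal noise of equal variance. In both systems, attach a chain of new variables to $Y_r$ along a route from $r$ to some $\beta\in B$ that avoids $A$. Each equals its predecessor plus noise. The variables at observed points then have the same joint law in the two systems.

*Stationarity.* For each $k\in\mathbb Z$ take an independent copy of the system, shifted in time by $k$. Let $X_u(t)$ collect the variables of all copies placed at $(u,t)$, so that each variable of the finite system gives one coordinate. Nodes without variables receive independent white noise.

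Innovations are correlated only within one copy, at equal times, and across undirected edges. Thus $X$ is a Gaussian autoregression of finite order that respects $G$. Ordering the coordinates by their times in the finite system makes $\Phi(z)$ strictly triangular, so $\Psi$ is a polynomial. The two models so obtained have the same law of $X_O$.

Finally, set $Y_\alpha$ in copy $0$ to one, and all other coordinates at points of $A$ to zero. The route from $\alpha$ through $r$ to $\beta$ meets $A$ only at $\alpha$. The variable at its end therefore has mean $y_\alpha>0$ in the first model and mean zero in the second. ∎

**Theorem 4.5 (Tree criterion)** *For any mixed graph $G$, any $O\subseteq V$, and any $A,B$ as in Section 2.1, the following are equivalent.*

(i) *No relevant point is confounded with $A$.*

(ii) *For every strategy, the joint law of $X^\sigma$ on $A\cup B$ is identifiable.*

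(iii) *For every atomic strategy, the means of $X^\sigma$ on $B$ are identifiable within the Gaussian autoregressions of finite order on $G$.*

*When these hold, the effect is given by (4), with the filters of Example 3.3 and Lemma 4.3.*

**Proof:** Assume (i), and let $(v,s)\in R$ with $v$ exposed. The set $\{(w,s-i):i\ge\tau_v(w)\}$ contains no point of $A$, because its only point at time $s$ is $(v,s)$ and earlier points of $A$ are excluded by (i). By Lemma 4.2 and Definition 4.1(i), each of its points has a route to $(v,s)$ within the set. Hence the filter of Lemma 4.3 satisfies the hypothesis of Theorem 3.2. Shielded nodes are covered by Example 3.3, and (ii) follows.

Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 4.4. ∎

Let $d(v,b)$ be the length of a shortest directed path from $v$ to $b$, with $d(b,b)=0$ and $d(v,b)=\infty$ if there is no such path.

**Corollary 4.6 (Identification horizon)** *For $a,b\in O$ and $h\ge1$, the ACE of $X_a(t)$ on $X_b(t+h)$ is identifiable if and only if*
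$$h<h^*:=\min_{v\in O}\big[\max\{1,\tau_v(a)\}+d(v,b)\big].$$
*The number $h^*$ is computable in polynomial time, and it is either infinite or at most $2n-2$.*

**Proof:** Take $A=\{(a,t)\}$ and $B=\{(b,t+h)\}$. An observed point $(v,s)$ with $s>t$ is relevant exactly when $s\le t+h-d(v,b)$. Now apply Theorem 4.5 and Lemma 4.2. ∎

### 4.4 BACK-DOOR AND FRONT-DOOR CRITERIA

For the comparison we use the path terminology of Eichler and Didelez (2007, Section 4.2), in which paths may repeat nodes and edges. Fix $S\subseteq O$ containing $a$ and $b$. For $u\in S$ and $C\subseteq S$, write $\mathrm{BD}(u,C)$ if every $an(C)$-pointing back-door path from $u$ is $m$-blocked given $S$. Such a path may end at $u$ itself.

Their back-door condition is $\mathrm{BD}(a,\{b\})$. Their front-door conditions, for $a\ne b$ and $C=S\setminus\{a,b\}$, are that $C$ meets every directed path from $a$ to $b$, that $\mathrm{BD}(a,C)$ holds, and that $\mathrm{BD}(c,\{b\})$ holds for all $c\in C$.

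**Proposition 4.7** *Either set of conditions implies $h^*=\infty$.*

**Proof:** We first show that $\mathrm{BD}(u,C)$ fails if $u$ lies in a confounded tree $T$ with root in $an(C)$. Note that $T\subseteq an(C)$. Follow the undirected path of Definition 4.1(ii) from $u$ to the first node $w$ that is exposed or lies outside $S$. If $w\in S$, it has a hidden parent $l$, and we append $w\leftarrow l\to w$. Otherwise $w\ne u$ and $w\notin C$, and we append an edge to a child of $w$ in $an(C)$. In both cases we obtain an $an(C)$-pointing back-door path that is $m$-connecting given $S$.

If $h^*<\infty$, then $a$ lies in a confounded tree $T$ with root $v\in an(b)$, so the back-door condition fails. Suppose that the front-door conditions hold. The third one gives $T\cap C=\emptyset$. A directed path from $a$ to $v$ in $T$, continued to $b$, must then meet $C$ after $v$. Hence $v\in an(C)$, contradicting $\mathrm{BD}(a,C)$. ∎

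**Example 4.8** Let $a,b,w$ be observed and $l$ hidden, with edges $w\to a\to b$, $w\leftarrow l\to b$ and $a$ --- $w$. The back-door condition fails for every $S$. Indeed, $a$ --- $w\leftarrow l\to b$ is connecting if $w\in S$, and $a\leftarrow w\leftarrow l\to b$ is connecting otherwise. The front-door conditions fail because of the edge $a\to b$.

Pruning gives the trees $\{b,l\}$ and $\{w,l\}$. Neither contains $a$, so $h^*=\infty$, and indeed the effect of every strategy acting on $X_a$ is identifiable. For a single intervention there is a closed form. Put $K_u(z)=\sum_{h\ge0}\operatorname{Cov}(X_u(h),\varepsilon_a(0))z^h$. Then $K_l=0$, so $(I-\Phi_{bb})K_b=\Phi_{ba}K_a$. As $K_a(0)=\Sigma_{aa}$ is invertible, we obtain the identity of power series
$$\Psi_{ba}=K_bK_a^{-1}(I-\Phi_{aa})^{-1}.$$
The right side is identifiable because $a$ is shielded.

If we add a directed path of length $k$ from $w$ to $b$ through new hidden nodes, then $\tau_b(a)=k$. The effect is now identifiable exactly at the horizons $h<k$.

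**Remark 4.9 (Comparison with the do-calculus)** Let $a\in an(b)$, and suppose that the back-door condition fails for $S=O\cap an(b)$. Follow an offending path from $a$ to the node $u$ at which its first directed edge is met. All nodes before $u$ lie in $S$. If the edge points into $u$, then $u\in S$, and the tail is a non-collider in $an(b)$ and hence hidden. Otherwise $u$ is itself a non-collider in $an(b)$, and is hidden. So an undirected path in $an(b)$ joins $a$ to an exposed node.

Unroll $G$ over time and project out the hidden points. The copies of this path at times $t$ and $t+1$ join up to give a bidirected path from $(a,t)$ to its child $(a,t+1)$, using only nodes of $an(b)$ at times $\ge t$. For all large $h$, this path and the edge $(a,t)\to(a,t+1)$ form a hedge for the effect on $X_b(t+h)$. A hedge rules out identification by the do-calculus (Shpitser and Pearl, 2006). Thus on every such graph with $h^*=\infty$, including that of Example 4.8, Theorem 4.5 identifies effects that the do-calculus does not.

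### 4.5 UNIVARIATE COMPONENTS

The models of Lemma 4.4 have multivariate components. If all components are known to be univariate, the tree criterion is still sufficient. We now show that no comparably simple exact criterion can be expected in that case.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations over the reals. It contains NP. We use the theorem of Kim et al. (2024) that it is $\exists\mathbb R$-complete to decide whether a matroid of rank three, given by its bases, is representable by real vectors. Dörfler et al. (2024) proved a related hardness result for static linear models, with a covariance matrix as part of the input. Our input is only the graph and the query.

**Theorem 4.10** *For linear models with univariate components, it is $\exists\mathbb R$-hard to decide whether the ACE of $X_a(t)$ on $X_b(t+h)$ is non-identifiable. This holds for graphs without directed cycles, whether $h$ is given or we ask for non-identifiability at some $h$.*

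**Proof:** Take a matroid of rank three on $\{1,\dots,N\}$, with $N\ge4$. Let $S_1,\dots,S_r$ be its bases, and let $S_{r+1},\dots,S_m$ be the remaining triples and all quadruples.

The graph has observed nodes $K\cup\{b\}$. The set $K$ consists of *free* nodes, namely the elements $e$ and nodes $k_1,\dots,k_m$, and *tied* nodes $g_i,x_i$ for $i\le m$ and $x_i',x_i''$ for $i\le r$. The directed edges are
$$e\to b,\qquad g_m\to\cdots\to g_1\to b,\qquad k_i\to x_i,$$
$$x_i\to x_i'\to x_i''\to b\quad(i\le r),\qquad x_i\to g_r\quad(i>r).$$
Undirected edges join $g_i$ to $k_i$, and each of $x_i,x_i',x_i''$ (where defined) to every element of $S_i$. Each free node $u$ also has its own hidden node $l_u$, with $u$ --- $l_u\to b$. Put $a=g_m$. Every $u\in K$ is shielded and has exactly one child $u^+$. We write $\operatorname{ord}$ for the order of vanishing at $z=0$.

*Non-identifiability implies representability.* Take two models with the same observed law, and let $y_u$, $u\in K$, be the difference of their functions $\Psi_{bu}$. Suppose that $y_a\ne0$. By Example 3.3 the models share $\Phi_{KK}$, $\Sigma_{KK}$ and the covariances between $X_b$ and $\varepsilon_K$. From $\Psi(I-\Phi)=I$ and from these covariances we get
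$$y_u(1-\Phi_{uu})=y_{u^+}\Phi_{u^+u}\quad(u^+\ne b),\qquad \sum_{w\in K}y_w\Sigma_{wu}=0\quad(u\text{ tied}).$$
So if $y_u\ne0$ and $u^+\ne b$, then $y_{u^+}$ is nonzero and has smaller order. For tied $u$, the series $y_u$ is a real linear combination of the series at its undirected neighbours.

It follows that all $y_{g_i}$ are nonzero, with orders increasing in $i$. Each $y_{k_i}$ is a nonzero multiple of $y_{g_i}$, and hence the series at all $x_i,x_i',x_i''$ are nonzero. Put $L=\operatorname{ord}y_{g_r}$, and let $p_e\in\mathbb R^{L+1}$ list the coefficients of $y_e$ up to degree $L$.

For $i\le r$, the series at $x_i,x_i',x_i''$ have three distinct orders below $L$, so the vectors $p_e$, $e\in S_i$, are independent. For $i>r$, the series $y_{x_i}$ is nonzero with order above $L$, so these vectors are dependent. Thus the $p_e$ represent the matroid.

*Representability implies non-identifiability.* Let $p_e\in\mathbb R^3$ be a representation, and put
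$$y_e=p_{e1}z+p_{e2}z^2+p_{e3}z^3+z^{r+3+e}.$$
For $i\le r$, take linear combinations of the $y_e$, $e\in S_i$, of orders $3,2,1$ as the series at $x_i,x_i',x_i''$, and put $y_{g_i}=y_{k_i}=z^{3+i}$. For $i>r$, a dependence among the $p_e$, $e\in S_i$, gives a nonzero combination $y_{x_i}$ of order between $r+4$ and $r+3+N$. Put $y_{g_i}=y_{k_i}=z^{3+N+i}$ for these $i$, and $y_b=1$.

Then $\operatorname{ord}y_u>\operatorname{ord}y_{u^+}$ for all $u\in K$, and each tied $u$ satisfies a real linear relation $y_u=\sum_wc_{uw}y_w$ over its undirected neighbours. Replacing $z$ by $\rho z$ preserves both facts. For small $\rho>0$, each $y_u$ becomes a monomial times a polynomial $q_u$ that has $q_u(0)=1$ and no zeros in the closed unit disc. For $u\in K$ define
$$\Phi_{uu}=1-q_{u^+},\qquad \Phi_{u^+u}=y_u\,q_{u^+}/y_{u^+}.$$
These are polynomials vanishing at zero.

Let $\Sigma$ be symmetric, with $\Sigma_{uw}=-c_{uw}$ for tied $u$ and its undirected neighbours $w$, with $\Sigma_{wl_w}=1$ for free $w$, and with no other off-diagonal entries. Its diagonal entries equal one, except at the free nodes, where they are large enough to make $\Sigma$ positive definite. For free $w$ put
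$$\Phi_{bl_w}=-\sum_{u\in K}y_u\Sigma_{uw},$$
and let all remaining entries of $\Phi$ vanish.

With Gaussian innovations this is a linear model on the graph, since $\det(I-\Phi)=\prod_{u\in K}q_{u^+}$. Induction from $b$ gives $\Psi_{bu}=y_u$ for $u\in K$. By construction $(\Psi\Sigma)_{bu}=0$ for all $u\in K$, so $X_b$ is independent of $\varepsilon_K$ and hence of $X_K$. Replacing $X_b$ by $-X_b$ therefore gives a second model with the same observed law. It has $\Psi_{ba}=-y_a$, so the effects differ at $h=3+N+m$. ∎

## 5 CONCLUSION

In a linear time series model, an intervention has an identifiable effect exactly when no point confounded with it can reach the outcome along a route that avoids the intervention. This can be read off the graph of Granger-causal relations without knowing the lags or the dimensions of the components. When the condition holds, the observed autocovariances determine a recursion for the effect. When it fails, even Gaussian autoregressions of finite order leave the effect undetermined. For components known to be univariate, no exact criterion can be checked in polynomial time unless $\mathrm P=\exists\mathbb R$.

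The results use linearity, and they concern identification at all parameter values. An effect that fails the tree criterion may still be identifiable at almost all of them, as with instrumental variables. The filters of Lemma 4.3 are also population quantities, and how accurately they can be estimated from a finite sample is left open.

## References

Assaad, C. K. (2024). Towards identifiability of micro total effects in summary causal graphs with latent confounding: extension of the front-door criterion. arXiv:2406.05805.

Dörfler, J., van der Zander, B., Bläser, M. and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. *Annals of Statistics* 39, 865–886.

Eichler, M. and Didelez, V. (2007). Causal reasoning in graphical time series models. *Proceedings of UAI*, 109–116. arXiv:1206.5246.

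Eichler, M. and Didelez, V. (2010). On Granger causality and the effect of interventions in time series. *Lifetime Data Analysis* 16, 3–32.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.

Jahn, E., Karnik, K. and Schulman, L. J. (2025). Causal identification in time series models. arXiv:2504.20172.

Kim, E. J., de Mesmay, A. and Miltzow, T. (2024). Representing matroids over the reals is $\exists\mathbb R$-complete. *Discrete Mathematics and Theoretical Computer Science* 26(2), no. 10.

Reiter, N.-D., Wahl, J., Gerhardus, A. and Runge, J. (2024). Causal inference on process graphs, part II: causal structure and effect identification. arXiv:2406.17422.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of AAAI*, 1219–1226.

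Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *Proceedings of AAAI*, 567–573.
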